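# When Does Noise Annealing Train a Quantised Neural Network? An Integral Test for Layer Synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to train a network with binary activations is to smooth them with noise, follow the gradient of the smooth network, and let the noise decay. We determine when the quantised network obtained in this way fits its training data. For infinitely wide networks of any depth, some learning-rate schedule succeeds if and only if an explicit integral of the layer-wise noise levels diverges. The integral does not involve the shape of the noise. When it converges, slow annealing still makes the loss of the smooth network arbitrarily small, but the quantised loss stays above a positive constant, uniformly in the learning rate, the annealing speed and the final noise level. For power-law schedules the test counts the layers that are annealed too early. With no such layer, the quantised loss decays polynomially in the final noise level. With one, the best possible decay is logarithmic. With two, it does not tend to zero. In particular, annealing all layers at a common temperature fails from three hidden layers on.

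## 1 Introduction

Binary activations make networks cheap to run, but they have no useful derivative. Soft-to-hard methods avoid the difficulty by training a smooth network whose activations are sharpened over time [3, 4]. The additive noise annealing (ANA) algorithm of Spallanzani, Leonardi and Benini [1] describes these methods in one framework: with its *expectation* forward strategy, each layer averages a quantiser over its own decaying noise.

The network being optimised is then different from the one being deployed. The experiments of [1] suggest that the outcome depends little on the shape of the noise and strongly on how the layers are synchronised. We prove a sharp form of both statements for the training loss of wide networks.

**Background & related work.** The closest result is the compositional convergence theorem of [1, 2]. It gives sufficient conditions for smooth features to converge to Heaviside features at *fixed* weights. It does not cover training, during which the weights adapt to the remaining noise. Smith and Islam [5] give further experimental evidence for hardening layers from input to output, and attribute it to hard layers blocking gradients. The obstruction found here is different, since it occurs while every layer is still differentiable.

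We work in the neural tangent regime of Jacot et al. [6]. Eilers et al. [7] defined a tangent kernel between two different activations, of which our two-time kernel is an instance. They also showed that the usual kernel diverges on its diagonal as the activation approaches the sign. The strong amplification of small perturbations by quantisers is known from signal propagation theory [8]. Eamaz [9, 10] proved training theorems for wide quantised networks under the straight-through estimator, where the forward pass is hard and nothing is annealed. We know of no earlier necessary and sufficient condition for annealed training to succeed.

**Main contributions.**

- We give an integral test that decides whether a noise schedule can train the quantised network (Theorem 2). Its negative half holds for every learning-rate schedule.
- We show that the test is the same for all smooth noise shapes in a broad class, including normal and logistic noise.
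- We classify power-law schedules into three regimes (Corollary 3), and give an explicit schedule that works at every depth.

Section 2 sets up the model and states the test. Section 3 applies it, and Section 4 discusses its scope. All proofs are in Appendix A.

## 2 Analysing annealed training

### 2.1 Regularised networks and noise schedules

Let $\sigma=q_0+\Delta\,\mathbf 1_{[0,\infty)}$, with $\Delta>0$, be a **binary quantiser**, such as the Heaviside or the sign function. Let $L\ge1$ be the number of hidden layers. The **noise shape** of layer $\ell$ is an even probability density $\mu_\ell$ in the Schwartz class, with $\mu_\ell(0)>0$. Put
$$\sigma_{\ell,\lambda}(u)=\mathbb E\,\sigma(u-\lambda\nu),\qquad \nu\sim\mu_\ell .$$
For the sign, normal noise gives a rescaled error function and logistic noise a rescaled hyperbolic tangent.

A **noise schedule** consists of $C^1$ functions $\lambda_1,\dots,\lambda_L:[0,\infty)\to(0,\infty)$ whose rates $-\dot\lambda_\ell/\lambda_\ell$ lie between two positive constants for all large $t$. We set $\lambda_\ell(\infty)=0$. For $t\in[0,\infty]$, the network of width $n$ computes
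$$\mathbf s_1=W_1\mathbf x,\qquad \mathbf x_\ell=\sigma_{\ell,\lambda_\ell(t)}(\mathbf s_\ell),\qquad \mathbf s_{\ell+1}=n^{-1/2}W_{\ell+1}\mathbf x_\ell ,$$
with scalar output $\mathbf s_{L+1}$. Its parameter is $\theta=(W_1,\dots,W_{L+1})$.

Fix pairwise non-parallel unit inputs $\mathbf x^1,\dots,\mathbf x^m$ and labels $y\in\mathbb R^m$. Let $\Phi_t(\theta)\in\mathbb R^m$ collect the outputs on these inputs, so that $\Phi_\infty$ is the quantised network. Training starts from independent standard normal weights and follows the gradient flow of the current square loss:
$$\dot\theta_t=\eta(t)\,D\Phi_t(\theta_t)^{\top}\big(y-\Phi_t(\theta_t)\big).\tag{1}$$

The **learning rate** $\eta$ is any deterministic, continuous, non-negative function. It may depend on the data. Traversing the same noise levels at another speed amounts to changing $\eta$, so every annealing speed is covered.

The **regularised residual** and the **quantised residual** are
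$$r_n(T)=y-\Phi_T(\theta_T),\qquad R_n(T)=y-\Phi_\infty(\theta_T).$$
The second is the error obtained by stopping at time $T$ and removing the remaining noise.

### 2.2 The wide limit

For $t,s\in[0,\infty]$, put $\Sigma_1^{ab}(t,s)=\langle\mathbf x^a,\mathbf x^b\rangle$ and $v_\ell(t)=\Sigma_\ell^{aa}(t,t)$, which does not depend on $a$. Let $(U,U')$ be centred Gaussian with variances $v_\ell(t),v_\ell(s)$ and covariance $\Sigma_\ell^{ab}(t,s)$. Define recursively
$$\Sigma_{\ell+1}^{ab}(t,s)=\mathbb E\,\sigma_{\ell,\lambda_\ell(t)}(U)\,\sigma_{\ell,\lambda_\ell(s)}(U').$$

When $\min(t,s)<\infty$, let $\Gamma_\ell^{ab}(t,s)$ be $\Delta^2$ times the density at the origin of $(U-\lambda_\ell(t)\nu,\,U'-\lambda_\ell(s)\nu')$, where $\nu,\nu'\sim\mu_\ell$ are independent of each other and of $(U,U')$. At finite times this equals $\mathbb E\,\sigma'_{\ell,\lambda_\ell(t)}(U)\sigma'_{\ell,\lambda_\ell(s)}(U')$. The **two-time kernel** is the matrix with entries
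$$K^{ab}(t,s)=\sum_{j=1}^{L+1}\Sigma_j^{ab}(t,s)\prod_{\ell=j}^{L}\Gamma_\ell^{ab}(t,s).\tag{2}$$

Let $F$ be the centred Gaussian process with covariance $\Sigma_{L+1}$, and put $g=y-F$. Define $r$ and $R$ by
$$r(t)=g(t)-\int_0^tK(t,s)\eta(s)r(s)\,ds,\qquad R(t)=g(\infty)-\int_0^tK(\infty,s)\eta(s)r(s)\,ds.\tag{3}$$
The first equation is a linear Volterra equation with continuous kernel, so it has a unique mean-square continuous solution.

**Proposition 1.** *For every $\eta$ and $T<\infty$, the pair $(r_n(T),R_n(T))$ converges in law to $(r(T),R(T))$ as $n\to\infty$.*

### 2.3 The integral test

For $0\le\delta\le1$, define
$$\tau_1(t,\delta)=\lambda_1(t),\qquad \tau_{\ell+1}(t,\delta)^2=\lambda_{\ell+1}(t)^2+\tau_\ell(t,\delta)-(1-\delta^2)\lambda_\ell(t),$$
and write $\tau_\ell(t)=\tau_\ell(t,1)$. The **mismatch** and the **synchronisation integral** of the schedule are
$$A(t)=\int_0^1\prod_{\ell=1}^L\frac{\tau_\ell(t)}{\tau_\ell(t,\delta)}\,d\delta\ \ge 1,\qquad J(T)=\int_0^T\frac{dt}{A(t)} .$$
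Neither depends on the data or on the noise shapes.

**Theorem 2.** *For every noise schedule,*
$$\inf_{\eta,\,T}\ \mathbb E|R(T)|^2=0\quad\Longleftrightarrow\quad \int_0^\infty\frac{dt}{A(t)}=\infty .$$
*More precisely, the following hold.*

*(i) For each $T>0$, $\mathbb E|r(T)|^2\to0$ as a constant learning rate tends to infinity.*

*(ii) There is $\kappa>0$ with the following property. If $\eta(t)A(t)/\prod_\ell\tau_\ell(t)$ stays between a positive constant and $\kappa$, then for some $c,C>0$ and all $T$,*
$$\mathbb E|r(T)|^2+\mathbb E|R(T)|^2\le Ce^{-cJ(T)} .$$

*(iii) If $A(t)\to\infty$, there are $c,C>0$ such that for all $\eta$, $y$ and $T$,*
$$\mathbb E|R(T)-\mathbb ER(T)|^2\ge c\,e^{-CJ(T)} .$$

*(iv) If $J(\infty)<\infty$, then $A(t)\to\infty$, and there is $C$ such that for all $\eta$, $y$ and $T\ge t$,*
$$|\mathbb ER(T)-\mathbb ER(t)|\le C|y|\int_t^\infty\frac{ds}{A(s)} .$$

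Thus the regularised loss can always be made small, and by itself it certifies nothing about deployment. When the integral converges, (iv) says that the quantised network eventually stops learning the labels. Since $R(T)$ is Gaussian, (iii) and Proposition 1 then also give
$$\limsup_{n\to\infty}\ \mathbb P\big(|R_n(T)|\le\varepsilon\big)\le C\varepsilon ,$$
with $C$ independent of $\eta$, $T$ and $y$. The form of the test recalls Wiener's criterion in potential theory [11].

The mechanism is the following. An update at time $s$ makes a permanent change to the quantised output. At time $s+\delta$, its effect on the regularised output is larger by a factor comparable to the integrand of $A(s)$. Changing the quantised output at unit speed therefore displaces the regularised output by about $A$. Since gradient flow reacts only to the regularised residual, the quantised output moves at a speed of order at most $1/A$.

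## 3 Power-law schedules

Suppose that $\lambda_\ell(t)=c_\ell e^{-d_\ell t}$ for large $t$, with $c_\ell,d_\ell>0$. Call layer $\ell$ **premature** if
$$d_\ell>2^{\,j-\ell}d_j\quad\text{for some }j<\ell .$$
Write $\varepsilon=e^{-T}$, so that the final noise levels are $c_\ell\varepsilon^{d_\ell}$, and let $\mathcal L^*(\varepsilon)=\inf_\eta\mathbb E|R(T)|^2$.

**Corollary 3.** *Let $N$ be the number of premature layers. There are $c,C>0$ such that for all small $\varepsilon$:*

- *if $N=0$, then $\mathcal L^*(\varepsilon)\le\varepsilon^{c}$;*
- *if $N=1$, then $(\log\frac1\varepsilon)^{-C}\le\mathcal L^*(\varepsilon)\le(\log\frac1\varepsilon)^{-c}$;*
- *if $N\ge2$, then $\mathcal L^*(\varepsilon)\ge c$.*

With centred noise, the *overlapped* and *same end* schedules of [1] have this form, with $e^{-t}$ the fraction of the annealing period that remains. Corners in those schedules can be removed by a change of clock. The homogeneous and progressive exponents of [1] give the first two rows below.

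| Exponents | Polynomial decay | Logarithmic decay | Permanent gap |
|---|---|---|---|
| homogeneous, $d_\ell$ constant | $L=1$ | $L=2$ | $L\ge3$ |
| progressive, $d_\ell\propto1/\ell$ | $L\le2$ | $L=3$ | $L\ge4$ |
| geometric, $d_\ell\propto2^{-\ell}$ | every $L$ | never | never |

The last row gives an explicit algorithm. Run (1) with
$$\lambda_L(t)=e^{-t},\qquad \lambda_\ell=\lambda_{\ell+1}^2,\qquad \eta=\kappa'\lambda_1\cdots\lambda_L ,$$
for a small constant $\kappa'>0$. Here $A$ is bounded and $\tau_\ell$ is comparable to $\lambda_\ell$. By Theorem 2(ii), both losses decay exponentially in $T$.

## 4 Conclusions

In wide networks, the success of noise annealing is decided by one integral of the noise levels. Neither the noise shape nor the learning rate can rescue a schedule that fails the test.

The result concerns the training loss, binary activations, real weights and the expectation forward strategy. The width tends to infinity before the noise tends to zero. The lower bound therefore does not exclude annealing down to a width-dependent noise level, or retraining the output layer afterwards on the hard features. Uniform and triangular noise, multi-level quantisers, and schedules that finish one layer before another are outside our hypotheses. The failure of the overlapped and same end schedules agrees with their ranking in the experiments of [1], although those experiments use a different setting.

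## A Proofs

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim,\asymp$ depend only on $\sigma$, $L$, the noise shapes, the inputs and the schedule.

Put $w_1=0$ and $w_{\ell+1}(t,\delta)=\delta^2\lambda_\ell+\tau_\ell(t,\delta)-\lambda_\ell$ for $\ell\le L$. Then $\tau_\ell^2=\lambda_\ell^2+w_\ell$ and
$$w_{\ell+1}\asymp\delta^2\lambda_\ell+w_\ell/\tau_\ell .\tag{4}$$
For $0\le u\le1$, the function $\phi(w)=\sqrt{\lambda^2+w}-\lambda$ satisfies $u\phi(w)\le\phi(uw)\le\sqrt u\,\phi(w)$. Induction on $\ell$ gives, with $\chi=2^{-L}$,
$$u^2w_\ell(t,\delta)\le w_\ell(t,u\delta)\le u^{\chi}w_\ell(t,\delta).\tag{5}$$
By (4), $\tau_\ell(t,\delta)\asymp\tau_\ell(s,\delta)$ and $A(t)\asymp A(s)$ when $|t-s|\le1$. Another induction gives
$$\tau_{\ell+1}(t)^2=\lambda_{\ell+1}(t)^2+\tau_\ell(t),\qquad \tau_\ell(t)\lesssim e^{-c(t-s)}\tau_\ell(s)\quad(t\ge s).\tag{6}$$

### One layer

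Drop the layer index. Let $Z,Z'$ be standard normal with correlation $1-z$. Define
$$\mathcal C(\alpha,\alpha',z)=\mathbb E\,\sigma_{\sqrt\alpha}(Z)\sigma_{\sqrt{\alpha'}}(Z'),\qquad 
\beta(\alpha,\alpha')=1-\frac{\mathcal C(\alpha,\alpha',0)}{\sqrt{\mathcal C(\alpha,\alpha,0)\,\mathcal C(\alpha',\alpha',0)}} .$$
Let $\mathcal G(\alpha,\alpha',z)$ be $\Delta^2$ times the density of $(Z-\sqrt\alpha\,\nu,\,Z'-\sqrt{\alpha'}\,\nu')$ at the origin. Put $\omega^2=\alpha+\alpha'+z$.

**Lemma 4.** *Let $\alpha,\alpha'\ge0$ be bounded, and let $z\ge0$ be bounded away from $2$.*

*(i) We have $\mathcal C=(q_0+\Delta/2)^2+\int_z^1\mathcal G\,dz'$, and $\mathcal C$ is continuous. Where $\omega>0$, both functions are $C^2$, with*
$$|\nabla^j\mathcal G|\lesssim\omega^{-1-2j}\quad(j=0,1,2),\qquad|\nabla^j\mathcal C|\lesssim\omega^{1-2j}\quad(j=1,2).$$

*(ii) If $z\le1$, then $\mathcal G\asymp\omega^{-1}$.*

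*(iii) If $\omega$ and $|\alpha-\alpha'|/\omega^2$ are small enough, then $-\partial_z\mathcal G\gtrsim\omega^{-3}$.*

*(iv) Let $\alpha<\alpha'$, with $\alpha'$ small, and put $h=\log(\alpha'/\alpha)$. Then $\beta\asymp\sqrt{\alpha'}\min(h,1)^2$. If $h$ is also small, both $-\alpha\partial_\alpha\beta$ and $\alpha'\partial_{\alpha'}\beta$ are $\gtrsim\beta/h$.*

*Proof.* (i) Since $\hat\mu$ is even and Schwartz, $\hat\mu(\xi)=M(\xi^2)$, where $M$ is smooth on $[0,\infty)$ and decreases rapidly together with its derivatives. Put $\xi_\pm=\xi\pm\xi'$. Fourier inversion gives
$$\mathcal G=\frac{\Delta^2}{4\pi^2}\iint M(\alpha\xi^2)M(\alpha'\xi'^2)\,e^{-(2-z)\xi_-^2/4-z\xi_+^2/4}\,d\xi\,d\xi' .$$
Each derivative in $(\alpha,\alpha',z)$ contributes a quadratic factor. Moreover,
$$1+\omega^2\xi_+^2\lesssim(1+\alpha\xi^2)(1+\alpha'\xi'^2)(1+z\xi_+^2)(1+\xi_-^2).$$
The integrand of a $j$-th derivative is therefore $\lesssim(1+\xi_+^2)^j(1+\omega^2\xi_+^2)^{-4}e^{-c\xi_-^2}$. This proves the bounds on $\mathcal G$.

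For $\alpha,\alpha'>0$, Gaussian integration by parts (Price's identity) gives $\partial_z\mathcal C=-\mathcal G$. Independence and symmetry give the value at $z=1$. Since $\mathcal G\lesssim z^{-1/2}$, dominated convergence extends the formula to $\alpha\alpha'=0$ and proves continuity. Differentiating the formula gives the bounds on $\mathcal C$.

(ii) Let $z>0$ and $\alpha\le\alpha'$. The density of $(Z,Z')$ is $\gtrsim z^{-1/2}$ at bounded points whose coordinates differ by at most $\sqrt z$. As $\mu$ is bounded below near zero, $(\sqrt\alpha\,\nu,\sqrt{\alpha'}\,\nu')$ is such a point with probability $\gtrsim\min(1,\sqrt{z/\alpha'})$. Hence $\mathcal G\gtrsim1/\omega$. The case $z=0$ follows by continuity.

(iii) Write $(\bar\alpha,\bar\alpha',\bar z)=(\alpha,\alpha',z)/\omega^2$, $\zeta=\omega\xi$ and $\zeta'=\zeta-\omega\xi_-$. Then
$$-\omega^3\partial_z\mathcal G=\frac{\Delta^2}{4\pi^2}\iint\zeta\zeta'\,M(\bar\alpha\zeta^2)M(\bar\alpha'\zeta'^2)\,e^{-\xi_-^2/2-\bar z\zeta\zeta'}\,d\zeta\,d\xi_- .$$
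By the domination in (i), this is continuous for $\omega\in[0,1]$ and $(\bar\alpha,\bar\alpha',\bar z)$ in the simplex. It is positive on the compact set where $\omega=0$ and $\bar\alpha=\bar\alpha'$. It is thus bounded below near that set.

(iv) Let $\mathbf e(\log\alpha)$ be $\sigma_{\sqrt\alpha}(Z)$ normalised in $L^2$, so that $\beta=\frac12\|\mathbf e(\log\alpha)-\mathbf e(\log\alpha')\|^2$. The first two derivatives of $\sigma_{\sqrt\alpha}(Z)$ in $\log\alpha$ are fixed non-zero Schwartz functions of $Z/\sqrt\alpha$. Their $L^2$ norms are $\asymp\alpha^{1/4}$ and their $L^1$ norms are $O(\alpha^{1/2})$. The normalising factor therefore has derivatives $O(\alpha^{1/2})$, and
$$\|\mathbf e'\|\asymp\alpha^{1/4},\qquad\|\mathbf e''\|\lesssim\alpha^{1/4}.$$
Taylor's formula proves all the claims for $h\le h_0$, where $h_0$ is a small constant.

For $h\ge h_0$, let $\varphi$ be the standard normal density. Then
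$$\|\sigma_{\sqrt\alpha}(Z)-\sigma_{\sqrt{\alpha'}}(Z)\|^2=\sqrt{\alpha'}\int(\sigma_{e^{-h/2}}-\sigma_1)^2(u)\,\varphi(\sqrt{\alpha'}u)\,du\asymp\sqrt{\alpha'},$$
by continuity and compactness in $e^{-h/2}\in[0,e^{-h_0/2}]$. The two normalising factors differ by $O(\sqrt{\alpha'})$, which is negligible against $\alpha'^{1/4}$. ∎

### The two-time kernel

Let $k=K^{aa}$, which does not depend on $a$. For $t\ge s$, put
$$G(t,s)=\frac{k(t,s)}{k(\infty,s)},\qquad E(t,s)=\frac{K(t,s)-K(\infty,s)}{k(\infty,s)} .$$
For the lower bound we need the test functions
$$g^S_a(t)=\frac{\Sigma_{L+1}^{a1}(t,\infty)-\Sigma_{L+1}^{a1}(t,S)}{D_S},\qquad D_S=\Sigma_{L+1}^{11}(\infty,\infty)-\Sigma_{L+1}^{11}(\infty,S).$$

**Lemma 5.** *There is $c_0\in(0,1]$ such that the following hold.*

*(i) For $t\in[s,\infty]$ and $\delta=\min(t-s,1)$, we have $k(t,s)\asymp\prod_\ell\tau_\ell(s,\delta)^{-1}$. Each $K(t,t)$ with $t<\infty$ is positive definite.*

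*(ii) We have $|E^{ab}|+|\partial_tE^{ab}|\lesssim e^{-c_0(t-s)}$ if $a\ne b$ or $t\ge s+1$. Also,*
$$K(\infty,t)=k(\infty,t)\big(I+O(e^{-c_0t})\big),\qquad\|F(t)-F(\infty)\|_{L^2}\lesssim e^{-c_0t}.$$

*(iii) If $A(s)\to\infty$, then $\int_s^{s+1}(\partial_tG+G)_+\,dt=o(A(s))$.*

*(iv) Uniformly for large $S$, we have $g_1^S(\infty)=1$, $|g^S(0)|\lesssim e^{-c_0S}$ and $\int_j^{j+1}|\dot g^S|\lesssim e^{-c_0|j-S|}$.*

*Proof.* Put
$$\alpha_\ell=\frac{\lambda_\ell^2}{v_\ell},\qquad z_\ell=1-\frac{\Sigma_\ell^{ab}(t,s)}{\sqrt{v_\ell(t)v_\ell(s)}},\qquad p_\ell=(\alpha_\ell(t),\alpha_\ell(s),z_\ell),$$
and let $\omega_\ell$ be the corresponding value of $\omega$. With the functions of layer $\ell$,
$$\Sigma_{\ell+1}=\mathcal C(p_\ell),\qquad\Gamma_\ell=\mathcal G(p_\ell)/\sqrt{v_\ell(t)v_\ell(s)} .$$
The $v_\ell$ are positive and continuous on $[0,\infty]$. Lemma 4(i) gives inductively $|\dot\alpha_\ell|\lesssim\alpha_\ell$ and $|\dot v_{\ell+1}|\lesssim\lambda_\ell$. Hence $-\dot\alpha_\ell\asymp\alpha_\ell$ at large times.

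If $a\ne b$, then $0<z_\ell<2$ by induction, because non-constant functions of the two coordinates of a non-degenerate Gaussian cannot be proportional. By compactness of $[0,\infty]^2$, these bounds are uniform. So $\omega_\ell\asymp1$ and $|K^{ab}|\lesssim1$. If $a=b$, Lemma 4(i) gives inductively $\Sigma_\ell\ge0$, that is, $z_\ell\le1$.

*Step 1: size.* Let $a=b$ and $t\ge s$. Then $z_1=0$ and
$$z_{\ell+1}=\beta(\alpha_\ell(t),\alpha_\ell(s))+\frac{I_\ell}{\sqrt{v_{\ell+1}(t)v_{\ell+1}(s)}},\qquad I_\ell=\int_0^{z_\ell}\mathcal G(\alpha_\ell(t),\alpha_\ell(s),z)\,dz\asymp\frac{z_\ell}{\omega_\ell}.\tag{7}$$
For large $s$, Lemma 4(iv) and (4) yield $z_\ell\asymp w_\ell(s,\delta)$, and so $\omega_\ell\asymp\tau_\ell(s,\delta)$. The last relation is trivial for bounded $s$. Thus $\Gamma_\ell\asymp1/\tau_\ell(s,\delta)\gtrsim1$. All terms of (2) are non-negative, and the term $j=1$ is comparable to their sum. This proves the estimate in (i).

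By the Schur product theorem, $K(t,t)\succeq\Sigma_{L+1}(t,t)$. The Hermite expansion writes the latter as a non-negative combination of entrywise powers of the correlation matrix $(1-z_L^{ab})$. Infinitely many coefficients are positive, since the activation is bounded and non-constant. The powers are positive semidefinite and tend to the identity. This completes (i).

*Step 2: nearby times.* Let $a=b$, let $s$ be large, and let $0<\delta=t-s\le\delta_1$, where $\delta_1\le1$ is a small constant. Let $\partial$ denote either $\partial_t$ or $-\partial_s$. We claim that
$$\partial z_\ell\ge c\,z_\ell/\delta\qquad(\ell\le L+1).\tag{8}$$
This is trivial for $\ell=1$. In (7), Lemma 4(iv) gives $\partial\beta\gtrsim\beta/\delta$. Differentiating $\mathcal G$ through its first two arguments contributes $O(\mathcal G)$, by Lemma 4(i) and (ii). So, by the induction hypothesis,
$$\partial I_\ell=\mathcal G(p_\ell)\,\partial z_\ell+O(I_\ell)\ge(c/\delta-C)I_\ell .$$
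The variances have bounded logarithmic derivatives. After decreasing $\delta_1$, (8) follows for $\ell+1$.

Now (8) and Lemma 4(iii) give $\partial_t\Sigma_j\le C$ and $\partial_t\log\Gamma_\ell\le C-cz_\ell/(\delta\omega_\ell^2)$. We keep the negative contribution of the term $j=1$ in (2) and obtain
$$\partial_tG\le\Big(C-\frac{c\min(1,\rho(\delta))}{\delta}\Big)G,\qquad\rho(\delta)=\max_{\ell\le L}\frac{w_\ell(s,\delta)}{\lambda_\ell(s)^2}.\tag{9}$$

*Step 3: separated arguments.* Suppose that $a\ne b$ or $|t-s|\ge\delta_1$, with the times in either order. By Step 1 and (5), $\omega_\ell\gtrsim\tau_\ell(\min(t,s))\gtrsim\tau_\ell(t)$. Lemma 4(i) and (6) give, by induction,
$$|\partial_tp_\ell|\lesssim\tau_\ell(t)^2,\qquad|\partial_t\Sigma_{\ell+1}|\lesssim\frac{\tau_\ell(t)^2}{\omega_\ell}\lesssim\tau_\ell(t),\qquad|\partial_t\Gamma_\ell|\lesssim\frac{\tau_\ell(t)^2}{\omega_\ell^3}.\tag{10}$$
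Indeed, the second bound implies $|\partial_tp_{\ell+1}|\lesssim\lambda_{\ell+1}(t)^2+\tau_\ell(t)=\tau_{\ell+1}(t)^2$.

It follows that $|\partial_tK^{ab}|\lesssim e^{-ct}$ for $a\ne b$, and that $|\partial_tG|\lesssim e^{-c(t-s)}$ for $t\ge s+\delta_1$. Integration to infinity gives the bounds on $E$. The rest of (ii) follows from $k(\infty,t)\gtrsim1/\lambda_1(t)$, and from integrating the bounds on $\dot v_{L+1}$ and $\partial_t\Sigma_{L+1}(t,\infty)$.

For separated arguments with $t<s$, we also have
$$|\partial_t\partial_s\Sigma_{\ell+1}|\lesssim\tau_\ell(s)^2/\tau_\ell(t).\tag{11}$$
The chain rule bounds the left side by a constant times
$$\tau_\ell(t)^2\tau_\ell(s)^2\,\omega_\ell^{-3}+|\partial_t\partial_sz_\ell|\,\omega_\ell^{-1}.$$
The mixed derivative of $z_1$ is zero. For $\ell\ge2$, (10) and the induction hypothesis give $|\partial_t\partial_sz_\ell|\lesssim\tau_{\ell-1}(s)\le\tau_\ell(s)^2$. This proves (11).

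*Step 4: proof of (iii).* Since $A(s)\le(1+\rho(1))^{L/2}$, we have $\rho(1)\to\infty$. Choose $\delta_0=\delta_0(s)$ with $\rho(\delta_0)=1$. By (5), $\delta_0\to0$, and $\rho(\delta)\ge\delta^2/\delta_0^2$ for $\delta\le\delta_0$. Then (9) shows that $\partial_tG+G\le0$ for $C\delta_0^2\le\delta\le\delta_2$, where $\delta_2\in(0,\delta_1]$ is a constant.

For $\delta\le\delta_0$ we have $G\asymp G(s,s)$, and so $A(s)\gtrsim\delta_0G(s,s)$. By (9), the range $\delta\le C\delta_0^2$ contributes $O(\delta_0^2G(s,s))=O(\delta_0A(s))$ to the integral. By (5), (9) and Step 3, the range $\delta\ge\delta_2$ contributes $O(1)$. Both contributions are $o(A(s))$.

*Step 5: proof of (iv).* We have
$$\mathcal C(0,0,0)-\mathcal C(0,\alpha,0)=\tfrac12\Delta^2\,\mathbb P\big(\operatorname{sgn}Z\ne\operatorname{sgn}(Z-\sqrt\alpha\,\nu)\big)\asymp\sqrt\alpha .$$
Evaluating (7) at the times $(\infty,S)$ gives $D_S\asymp\lambda_L(S)+z_L/\omega_L\asymp\tau_L(S)$.

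For $t\ge S+\delta_1$, (10) gives $|\dot g^S(t)|\lesssim\tau_L(t)/\tau_L(S)$. For $t\le S-\delta_1$, integrating (11) over $s\ge S$ gives $|\dot g^S(t)|\lesssim\tau_L(S)/\tau_L(t)$. Integrating (10) with the other time fixed at zero gives $|g^S(0)|\lesssim\tau_L(S)$.

For $|t-S|\le\delta_1$, every term of the numerator is covered by (10), except
$$\Sigma_{L+1}^{11}(t,S)=\sqrt{v_{L+1}(t)v_{L+1}(S)}\,(1-z_{L+1}).$$
By (8), $z_{L+1}$ is monotone on each side of $S$. By Step 1, it is $O(\tau_L(S))$. So this term also has variation $O(\tau_L(S))$. Now apply (6). ∎

### The Volterra equation

In the next two lemmas, $g$ in (3) is an arbitrary $C^1$ forcing with a limit at infinity. All constants are independent of $g$ and $\eta$.

**Lemma 6.** *Let $g$ take values in $\mathbb R^m$ or in $L^2(\Omega;\mathbb R^m)$. For every $T_0$ there is $C$ such that*
$$\int_0^T\eta\|r\|\le C\Big(\|g(0)\|+\int_0^T\|\dot g\|\Big)\qquad(T\le T_0).$$

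*Proof.* On $[0,T_0]^2$ the kernel is $C^1$, and $K(t,t)\succeq cI$. Differentiating (3) gives, almost everywhere,
$$\frac d{dt}\|r\|\le\|\dot g\|-c\eta\|r\|+C\int_0^t\eta\|r\| .\tag{12}$$
Integrate, and apply Gronwall's inequality to $\int_0^t\eta\|r\|$. ∎

The next lemma is the main estimate. It bounds the speed of the quantised residual independently of the learning rate. Its Lyapunov functional is of a type familiar from Volterra stability theory [12]. In the lemma and its applications, $|\cdot|$ is the $\ell^1$ norm.

**Lemma 7.** *Suppose that $A(t)\to\infty$ and that $g$ is deterministic. Put $u(t)=R(t)+g(t)-g(\infty)$ and $c_1=c_0/4$. For all $T$,*
$$\int_0^Te^{c_1t}A(t)\,|\dot R(t)|\,dt\lesssim|g(0)|+\int_0^Te^{c_1t}\big(|u(t)|+|\dot g(t)|\big)\,dt .$$

*Proof.* Put $h(t)=k(\infty,t)\eta(t)r(t)$. Then $|\dot R|\lesssim|h|$ and $r(t)=u(t)-\int_0^tE(t,s)h(s)\,ds$. Define
$$G_0(t,s)=G(t,s)-1+Be^{-c_0(t-s)},\qquad\Psi(t,s)=(\partial_tG+G)_+\,\mathbf 1_{\{t-s\le1\}} .$$
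By Lemma 5(ii), a large constant $B$ ensures that $G_0\ge0$, that $G_0\ge G$ for $t-s\le1$, and that
$$\partial_tG_0\le-2c_1G_0+\Psi .\tag{13}$$

Let $E_{\rm off}$ be the off-diagonal part of $E$. The equation for $r$ becomes
$$r(t)+\int_0^tG_0\,h\,ds=f(t):=u(t)+\int_0^t\big(Be^{-c_0(t-s)}I-E_{\rm off}\big)h\,ds .\tag{14}$$
Again by Lemma 5(ii),
$$|f|+|\dot f|\lesssim|u|+|\dot g|+|h|+\int_0^te^{-c_0(t-s)}|h(s)|\,ds .\tag{15}$$

For each coordinate $a$, let
$$Y_a(t)=|r_a(t)|+\int_0^tG_0(t,s)|h_a(s)|\,ds ,$$
and let $\varsigma\in\{-1,1\}$ be a sign of $r_a(t)$. Since $\varsigma h_a(t)=|h_a(t)|$, the two boundary terms cancel when we differentiate. This is what removes the learning rate. Almost everywhere,
$$\dot Y_a=\varsigma\dot f_a+\int_0^t\partial_tG_0\,\big(|h_a|-\varsigma h_a\big)\,ds .$$
The last bracket lies between $0$ and $2|h_a|$. By (14),
$$\int_0^tG_0\big(|h_a|-\varsigma h_a\big)\,ds=Y_a-\varsigma f_a .$$
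Using (13) and summing over $a$, we find that $Y=\sum_aY_a$ satisfies
$$\dot Y+2c_1Y\le|f|+|\dot f|+2\int_0^t\Psi(t,s)|h(s)|\,ds .$$
Multiply by $e^{c_1t}$ and integrate. By (15), Fubini's theorem and Lemma 5(iii),
$$e^{c_1T}Y(T)+c_1\int_0^Te^{c_1t}Y\,dt\le|g(0)|+C\int_0^Te^{c_1t}(|u|+|\dot g|)\,dt+\int_0^Te^{c_1s}\psi(s)|h(s)|\,ds ,\tag{16}$$
where $\psi$ is locally bounded, independent of $g$ and $\eta$, and $\psi(s)=o(A(s))$.

We next claim that
$$G_0(T,s)+c_1\int_s^TG_0(t,s)\,dt\gtrsim A(s)\qquad(s\le T).$$
By Lemma 5(i), $\int_s^{s+1}G\,dt\asymp A(s)$, which proves the claim when $T\ge s+1$. When $T<s+1$, we use in addition that $G(t,s)\lesssim G(T,s)$ for $T\le t\le s+1$. This holds because each $\tau_\ell(s,\cdot)$ is non-decreasing.

The left side of (16) is therefore $\gtrsim\int_0^Te^{c_1s}A(s)|h(s)|\,ds$. For a sufficiently large fixed $T_0$, it absorbs the part $s\ge T_0$ of the last integral. Lemma 6 bounds the remaining part. ∎

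### Proof of Proposition 1

Here constants may also depend on $T$, $\eta$, $y$ and the finite times under discussion, but not on $n$. Because $\Phi_\infty$ is discontinuous, the usual linearisation does not apply to it. We instead compare the law of the trained weights with the initial law through the Gaussian divergence of the flow, an idea that goes back to Cruzeiro [13].

*Step 1: initialisation.* Let $\Omega_j$ be the set where all weight matrices have operator norm at most $j\sqrt n$. Then $\mathbb P(\theta_0\in\Omega_3)\to1$. At finite times, induction shows that all the parameter Jacobians $D\mathbf s_\ell$ and $D\mathbf x_\ell$ have bounded operator norm on $\Omega_4$.

Use primes for a second input and time. Given the earlier layers, the rows of each weight matrix are independent. The conditional law of large numbers and the continuity of $\mathcal C$ give $\langle\mathbf x_\ell,\mathbf x_\ell'\rangle/n\to\Sigma_{\ell+1}$ in probability, including at infinite times.

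At finite times put $B_\ell=D\mathbf x_\ell\,(D\mathbf x'_\ell)^\top$. Then
$$D\mathbf s_{\ell+1}(D\mathbf s'_{\ell+1})^\top=n^{-1}\langle\mathbf x_\ell,\mathbf x'_\ell\rangle I+n^{-1}W_{\ell+1}B_\ell W_{\ell+1}^\top .$$
Each diagonal entry of the last term has conditional mean $\operatorname{tr}B_\ell/n$ and conditional variance at most $2\|B_\ell\|^2/n$. The same law of large numbers therefore gives
$$\operatorname{tr}B_1/n\to\Gamma_1\Sigma_1,\qquad\operatorname{tr}B_{\ell+1}/n=\Gamma_{\ell+1}\big(\Sigma_{\ell+1}+\operatorname{tr}B_\ell/n\big)+o_{\mathbb P}(1).$$
Hence $K_n(t,s;\theta)=D\Phi_t(\theta)D\Phi_s(\theta)^\top$ satisfies $K_n(t,s;\theta_0)\to K(t,s)$ in probability.

*Step 2: a priori bounds.* The flow exists on $[0,T]$. Indeed, $|\dot W_{L+1}|\lesssim1+|W_{L+1}|$, and each other $\dot W_\ell$ is bounded in terms of the later layers. Put $g_n(t)=y-\Phi_t(\theta_0)$. For every finite $t'$,
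$$y-\Phi_{t'}(\theta_t)=g_n(t')-\int_0^tK_n(t',s;\theta_s)\eta(s)r_n(s)\,ds .\tag{17}$$

Let $\mathcal E_B$ be the event that $\theta_0\in\Omega_3$ and $\int_0^T|g_n|^2\le B$. Since $\mathbb E|g_n(t)|^2\lesssim1$, its probability is at least $1-C/B-o(1)$. On $\mathcal E_B$, apply Gronwall's inequality to (17) with $t'=t$, up to the first exit from $\Omega_4$. It bounds $\int_0^t|r_n|^2$ and $|\theta_t-\theta_0|$ by a constant $C_B$. For large $n$ there is consequently no exit.

*Step 3: comparison of laws.* Let $\mathcal A=\sum_i(\partial_{\theta_i}^2-\theta_i\partial_{\theta_i})$. Writing $\phi$ for the regularised activation of layer $\ell$, we have $\mathcal A\mathbf s_1=-\mathbf s_1$ and
$$\mathcal Ax_{\ell,i}=\phi'(s_{\ell,i})\,\mathcal As_{\ell,i}+\phi''(s_{\ell,i})|\nabla s_{\ell,i}|^2,\qquad\mathcal A\mathbf s_{\ell+1}=n^{-1/2}W_{\ell+1}(\mathcal A\mathbf x_\ell-\mathbf x_\ell).$$
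Thus $|\mathcal A\mathbf x_L|\lesssim\sqrt n$ when the hidden weights satisfy the bounds of $\Omega_4$. Conditioning on those weights shows that $\mathbf 1_{\Omega_4}\mathcal A\Phi_t$ has Gaussian tails under the initial law, uniformly in $n$ and $t\le T$.

The vector field $V$ of (1) satisfies
$$\operatorname{div}V-\langle\theta,V\rangle=\eta\big(\langle y-\Phi_t,\mathcal A\Phi_t\rangle-\|D\Phi_t\|_F^2\big).$$
Put $Q_t=\int_0^t|\mathcal A\Phi_s(\theta_s)|^2\,ds$. On $\mathcal E_B$, the integral of this divergence along the trajectory is at least $-C_B(1+\sqrt{Q_t})$. Liouville's formula and a change of variables give, for every Borel set $\mathcal B$,
$$\mathbb P(\mathcal E_B,\ Q_t\le\Lambda,\ \theta_t\in\mathcal B)\le e^{C_B(1+\sqrt\Lambda)}\,\mathbb P(\theta_0\in\mathcal B\cap\Omega_4).\tag{18}$$
If $Q_T>\Lambda$, then
$$\int_0^T\mathbf 1_{\{Q_s\le\Lambda\}}\Big(|\mathcal A\Phi_s(\theta_s)|^2-\frac{\Lambda}{2T}\Big)_+ds\ge\frac\Lambda2 .$$
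Markov's inequality, (18) and the Gaussian tails now give, for $\Lambda\ge1$,
$$\mathbb P(\mathcal E_B,\ Q_T>\Lambda)\lesssim e^{C_B(1+\sqrt\Lambda)-c\Lambda}.$$
Choose $B$ and then $\Lambda$ large. Outside an event of arbitrarily small probability, the laws of all the $\theta_t$, $t\le T$, are then bounded by a fixed multiple of the initial law.

*Step 4: the limit.* By Steps 1 and 3, $K_n(t',s;\theta_s)\to K(t',s)$ in probability. By Step 2 and bounded convergence, replacing $K_n$ by $K$ in (17) makes an error that tends to zero in probability. This holds for fixed $(t,t')$, and also in $L^2([0,T])$ along $t'=t$.

Now solve the Volterra equation. For finite $t'$, the pair $(r_n(T),\,y-\Phi_{t'}(\theta_T))$ equals a fixed linear functional of $g_n$, plus $o_{\mathbb P}(1)$. This functional consists of point evaluations and integrals against continuous kernels. Given the hidden weights it is Gaussian, and its covariance converges by Step 1. So it converges in law to the same functional of $g$.

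Finally, let $t'\to\infty$. By Step 1 and Lemma 5(ii),
$$\lim_{n\to\infty}\mathbb E|\Phi_{t'}(\theta_0)-\Phi_\infty(\theta_0)|^2=\mathbb E|F(t')-F(\infty)|^2\longrightarrow0 .$$
Step 3 transfers this approximation, in probability, from $\theta_0$ to $\theta_T$. Also $K(t',s)\to K(\infty,s)$ uniformly for $s\le T$. The proposition follows. ∎

### Proof of Theorem 2

The equivalence follows from (ii)–(iv). In (i) and (ii), $\|\cdot\|$ is the norm of $L^2(\Omega;\mathbb R^m)$.

*(i)* The covariance of $F$ has a continuous mixed derivative at finite times, so $g$ is $C^1$ in mean square. Lemma 6 and (12) give $\frac d{dt}\|r\|\le C_T-c_T\eta\|r\|$ on $[0,T]$, with constants independent of $\eta$. Hence
$$\|r(T)\|\le\|g(0)\|e^{-c_T\eta T}+\frac{C_T}{c_T\eta}\longrightarrow0 .$$

*(ii)* Put $\gamma(t)=\eta(t)k(\infty,t)$. By Lemma 5(i), $c'/A\le\gamma\le C\kappa/A$ for some $c'>0$. By Lemma 5(ii),
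$$\dot R=-\gamma\big(I+O(e^{-c_0t})\big)r,\qquad r(t)-R(t)=g(t)-g(\infty)-\int_0^tE(t,s)\gamma(s)r(s)\,ds .$$
Lemma 5(i) for $t-s\le1$ and Lemma 5(ii) for $t-s>1$ give
$$\int_0^te^{c_0(t-s)/4}\,|E(t,s)|\,\gamma(s)\,ds\le C\kappa .$$
Choose $\kappa$ so that this is at most $1/16$ and $\gamma\le c_0$.

Let $\pi(t)=\exp(-\frac14\int_0^t\gamma)$. Let $X_r(t)$ and $X_R(t)$ be the suprema of $\|r\|/\pi$ and $\|R\|/\pi$ over $[0,t]$. We have $\pi(s)\le e^{c_0(t-s)/4}\pi(t)$ and $\|g(t)-g(\infty)\|\lesssim\pi(t)$. Therefore
$$\|r-R\|\le(C+X_r/16)\,\pi,\qquad\text{and so}\qquad X_r\le2(X_R+C).$$
Beyond a fixed time $t_1$, it follows that $\|\dot R+\gamma R\|\le\gamma\pi\,(C'+X_R/4)$. Hence
$$\frac d{dt}\frac{\|R\|}{\pi}\le\gamma\Big(-\frac34\,\frac{\|R\|}\pi+C'+\frac{X_R}4\Big).$$
This gives $X_R(T)\le\max(X_R(t_1),2C')$ for all $T$. Both residuals are $O(\pi(T))$, which proves (ii).

*(iii)* For a deterministic forcing, put $V_j=\int_j^{j+1}|\dot R|$. Lemma 7 gives
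$$V_j\le\frac C{A(j)}\Big[e^{-c_1j}|g(0)|+\sum_{i=0}^je^{-c_1(j-i)}\Big(\sup_{[i,i+1]}|u|+\int_i^{i+1}|\dot g|\Big)\Big].\tag{19}$$
We apply this to the forcing $g^S$ for a large integer $S$, and write $R^S$ for the resulting solution. Note that $R^S(0)=g^S(\infty)$ has norm at least $1$.

*Up to time $S$.* Put $X_j=\sum_{i<j}V_i$. Since $u=g^S+R^S-R^S(0)$, Lemma 5(iv) and (19) give
$$V_j\le\frac{C}{A(j)}\big(e^{-c_0(S-j)}+X_{j+1}\big)\qquad(j<S).$$
Given a small $\epsilon>0$, choose $j_0$ such that $C/A(j)\le\epsilon$ for $j\ge j_0$. Lemma 6 gives $X_{j_0}\le C_{j_0}e^{-c_0S}$. Iterating, we obtain
$$X_S\le C_{j_0}\Big(\frac{e^{-c_0}}{1-\epsilon}\Big)^S+\epsilon\sum_{i\ge1}\Big(\frac{e^{-c_0}}{1-\epsilon}\Big)^i\le\frac12 ,$$
provided that $\epsilon$ is small and $S$ is then large. Hence $|R^S(t)-R^S(0)|\le\frac12$ on $[0,S]$.

*After time $S$.* We show by induction on $j\ge S$ that
$$|R^S(t)|\le3e^{c_1(j-t)/2}\,|R^S(j)|\qquad(0\le t\le j).\tag{20}$$
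The case $j=S$ follows from the previous paragraph. Assume (20) for $j$. Taking $t=S$ gives $e^{-c_1(j-S)/2}\le6|R^S(j)|$. By Lemma 5(iv), for every $i\ge0$,
$$\sup_{[i,i+1]}|g^S-g^S(\infty)|+\int_i^{i+1}|\dot g^S|\lesssim e^{-c_1(i-S)/2}.$$
Insert these bounds and (20) into (19). The result is $V_j\le CA(j)^{-1}(|R^S(j)|+V_j)$, with $C$ independent of $S$. For large $S$ we can absorb the last term, so that
$$V_j\le\frac{2C}{A(j)}\,|R^S(j)| .$$
Since $A(j)$ is large for all $j\ge S$, this implies (20) for $j+1$.

Fix such an $S$. Its choice did not involve $\eta$. For every $T$,
$$|R^S(T)|\ge\frac12\prod_{S\le j\le T}\Big(1-\frac{2C}{A(j)}\Big)\ge c\,e^{-C'J(T)} .$$

Now return to the random forcing $g=y-F$, and put $\zeta=(F_1(S)-F_1(\infty))/D_S$. Then $\operatorname{Cov}(g(t),\zeta)=g^S(t)$. Equation (3) is linear with deterministic coefficients, so $\operatorname{Cov}(R(T),\zeta)=R^S(T)$. The Cauchy–Schwarz inequality gives
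$$|R^S(T)|^2\lesssim\operatorname{Var}(\zeta)\ \mathbb E|R(T)-\mathbb ER(T)|^2 ,$$
which proves (iii).

*(iv)* The function $A$ varies by a bounded factor on unit intervals. So $J(\infty)<\infty$ implies $\sum_j1/A(j)<\infty$ and $A(t)\to\infty$.

The mean $\bar R=\mathbb ER$ solves (3) with the constant forcing $y$, for which $u=\bar R$. Then (19) gives $V_j\le CA(j)^{-1}\sup_{[0,j+1]}|\bar R|$. Choose $j_0$ with $C\sum_{j\ge j_0}1/A(j)\le\frac12$. Summing and using Lemma 6, we get
$$\sup_t|\bar R(t)|\le2\sup_{[0,j_0]}|\bar R|\lesssim|y| .$$
Summing the bounds on $V_j$ over $j\ge\lfloor t\rfloor$ proves (iv). ∎

### Proof of Corollary 3

By (6), $\tau_\ell(t)\asymp e^{-\vartheta_\ell t}$ with $\vartheta_\ell=\min_{j\le\ell}2^{j-\ell}d_j$. So $\epsilon_\ell=\lambda_\ell(t)/\tau_\ell(t)$ decays exponentially if layer $\ell$ is premature, and is $\asymp1$ otherwise. The factor $P_\ell(\delta)=\tau_\ell(t)/\tau_\ell(t,\delta)$ lies in $[1,1/\epsilon_\ell]$. If $N=0$, then $A\asymp1$ and $J(T)\asymp T$.

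Otherwise let $i$ be the first premature layer. For $\ell<i$ we have $\tau_\ell(t,\delta)\asymp\lambda_\ell(t)$. So (4) gives $w_i(t,\delta)\asymp\delta^2w_i(t,1)$, and
$$P_i(\delta)\asymp\frac1{\epsilon_i+\delta}.$$
If $N=1$, then $A(t)\asymp1+t$ and $J(T)\asymp\log(1+T)$.

If $j$ is a second premature layer, (5) gives $P_j(\delta)\ge1/(\epsilon_j+\delta^{\chi/2})$. Put $\epsilon_*=\max(\epsilon_i,\epsilon_j)$ and integrate over $\epsilon_*\le\delta\le2\epsilon_*$. For large $t$ we find $A(t)\gtrsim\epsilon_*^{-\chi/2}$, which grows exponentially. Thus $J(\infty)<\infty$.

In each case, the claim follows from Theorem 2(ii) and (iii). ∎
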